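# A short proof of the caveats for information bottleneck in nearly deterministic scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

The information bottleneck (IB) method looks for a representation $T$ of an input $X$ that keeps $I(Y;T)$ large and $I(X;T)$ small. Kolchinsky, Tracey and Van Kuyk proved that three things happen when the label $Y$ is a function of $X$, or is $\epsilon$-close to one: (1) maximizers of the IB Lagrangian gather at one corner of the information plane; (2) trivial representations are nearly optimal at every rate; (3) the layers of an accurate classifier predict almost equally well. Their proof of (1) and (2) solves the deterministic problem and then carries the solution through a chain of continuity theorems. We give a direct proof that needs neither this chain nor concavity of the IB curve. It applies Fano's inequality in both directions to the label and its deterministic approximation. The exact and approximate cases are proved together, under the original hypotheses, and the error terms in (1) and (2) shrink by a factor of at least three.

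## 1 Introduction

In the *information bottleneck* method (Tishby et al., 1999), a *bottleneck variable* is any $T$ for which $Y-X-T$ is a Markov chain. The best prediction available at rate $r$ is given by the *IB curve*,

$$F(r):=\sup\{I(Y;T): I(X;T)\le r\}.$$

Points on this curve are usually sought by maximizing the *IB Lagrangian*,

$$\mathcal L^\beta(T):=I(Y;T)-\beta I(X;T),\qquad \beta\in[0,1].$$

Kolchinsky, Tracey and Van Kuyk (2019), henceforth KTV, studied labels $Y$ with finitely many values, say $m$. Suppose the law of $(X,Y)$ is within $\ell_1$ distance $\epsilon\le\frac12$ of a law that has the same $X$-marginal and satisfies $Y=f(X)$. Put $\gamma:=-3\epsilon\log\epsilon+5\epsilon\log m$. Their main result consists of three caveats:

1. For $\beta\in(0,1)$, every maximizer $T$ of $\mathcal L^\beta$ satisfies
$$-\tfrac{\gamma}{1-\beta}\le I(X;T)-H(Y)\le\tfrac\gamma\beta,\qquad -\tfrac{\gamma}{1-\beta}\le I(Y;T)-H(Y)\le 0 .$$
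2. For every $r$, some random mixture of $f(X)$ and a constant has $I(X;T)\le r$ and $I(Y;T)\ge F(r)-\gamma$.
3. In a layered classifier that outputs $f(X)$, the information about $Y$ drops by at most $\epsilon\log(m/\epsilon)$ from the first layer to the last.

These are their Theorem 4, their Theorem 5 and the final bound of their Appendix C. Their main text treats $\epsilon=0$. We prove all three with a single smaller error term.

To obtain the first two caveats, KTV compute the IB curve of the deterministic law. Starting from a continuity bound for entropy, they then prove continuity bounds for conditional entropy, mutual information and the IB curve (their Theorems 1–3). The first caveat also uses a supporting line of the concave function $F$. For finite alphabets, the sharp bound of Alhejji and Smith (2019) can now replace the first of these theorems, but that leaves the other steps in place. Later proofs by Rodríguez-Gálvez et al. (2019, Theorem 1) and Armstrong (2026, Corollary 11) concern only $\epsilon=0$. We know of no shorter treatment of $\epsilon>0$.

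Our proof never compares two IB problems. Under the given law, the two conditional entropies $H(Y|f(X))$ and $H(f(X)|Y)$ are exactly the amounts by which $f(X)$ misses the two elementary upper bounds on $I(Y;T)$. Both are small, and each caveat follows in a few lines.

The ingredients are known. The identities (3) and (5) below underlie the conditional entropy bottleneck of Fischer (2020), and (5) records the slack in an inequality from Section 4 of KTV. The mixtures in Section 5 and the argument in Section 6 are due to KTV. Applying Fano's inequality in both directions is the device in the coupling proof of entropy continuity (Zhang, 2007; Sason, 2013). Our contribution is to combine these so that the perturbation analysis becomes unnecessary.

Sections 2 and 3 locate $f(X)$ in the information plane. Sections 4–6 prove the three caveats. Section 7 shows that the constants are optimal or nearly so, and Appendix A recovers KTV's continuity theorems. Neither is used in the proof.

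## 2 Nearly deterministic classification

Let $X$ be discrete or continuous, and let $Y$ take values in $\mathcal Y=\{0,\dots,m-1\}$ with $m\ge2$. Logarithms are natural and $h$ is the binary entropy function. We use the chain rule and the data processing inequality (DPI) freely (Cover and Thomas, 2006).

Throughout, $p$ is the law of $(X,Y)$, and information quantities refer to $p$. We assume that $|p-\tilde p|_1\le\epsilon\le\frac12$, where $\tilde p$ has the same $X$-marginal and satisfies $Y=f(X)$. Define

$$S:=f(X),\qquad \phi:=h(\epsilon/2)+\tfrac\epsilon2\log(m-1).$$

For each $x$, the $\ell_1$ distance from $p(\cdot|x)$ to the point mass at $f(x)$ is $2\Pr(Y\ne f(x)\mid X=x)$. Averaging over $x$ gives $d:=\Pr(Y\ne S)\le\epsilon/2$.

Let $E$ be the indicator of $Y\neq S$. Given $S$, the label is determined if $E=0$ and has at most $m-1$ possible values if $E=1$. Hence

$$H(Y|S)\le H(E)+H(Y|S,E)\le h(d)+d\log(m-1)\le\phi .$$

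This is Fano's inequality. The argument is symmetric in $Y$ and $S$, so

$$H(Y|S)\le\phi,\qquad H(S|Y)\le\phi. \tag{1}$$

All our bounds are stated in terms of $\phi$, which vanishes at $\epsilon=0$. To compare it with KTV's constants, let $\delta=\epsilon/2\in(0,\frac14]$. Using $-(1-\delta)\log(1-\delta)\le\delta$, and then $e(m-1)\le m^2$ and $4\delta\le1$, we get

$$\phi\le\delta\log\frac{e(m-1)}{\delta}\le\delta\log\frac{m^2}{4\delta^2}=\epsilon\log\frac m\epsilon\le\frac\gamma3. \tag{2}$$

## 3 The information plane when $Y$ is close to a function of $X$

Every bottleneck variable satisfies

$$H(Y)-I(Y;T)=H(Y|T),\qquad I(X;T)-I(Y;T)=I(X;T|Y). \tag{3}$$

The second identity comes from expanding $I(X,Y;T)$ in both orders and using $I(Y;T|X)=0$. It remains valid if $I(X;T)=\infty$, because $I(Y;T)$ is finite. Both right-hand sides are nonnegative, so $F(r)\le\min\{r,H(Y)\}$.

Since $S$ is a function of $X$, it is a bottleneck variable with $I(X;S|Y)=H(S|Y)$. Thus (1) says that both gaps in (3) are small at $T=S$:

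$$H(Y|S)\le\phi,\qquad I(X;S|Y)\le\phi. \tag{4}$$

## 4 Issue 1: Maximizers of the IB Lagrangian stay near one corner

**Theorem 1.** *Let $\beta\in(0,1)$. Let $T$ maximize $\mathcal L^\beta$, or merely satisfy $\mathcal L^\beta(T)\ge\mathcal L^\beta(S)$. Then*

$$-\frac{\phi}{1-\beta}\le I(X;T)-H(Y)\le\frac\phi\beta,\qquad -\frac{\phi}{1-\beta}\le I(Y;T)-H(Y)\le0 .$$

*Proof.* By (3), every bottleneck variable satisfies

$$(1-\beta)H(Y)-\mathcal L^\beta(T)=(1-\beta)H(Y|T)+\beta I(X;T|Y). \tag{5}$$

By (4), this quantity is at most $\phi$ at $S$, and therefore also at $T$. Both terms on the right are nonnegative, so

$$0\le H(Y|T)\le\frac\phi{1-\beta},\qquad 0\le I(X;T|Y)\le\frac\phi\beta .$$

By (3), the two differences in the theorem equal $I(X;T|Y)-H(Y|T)$ and $-H(Y|T)$. ∎

With (2), this gives the first caveat.

When $\epsilon=0$, the right side of (5) vanishes at $S$ for every $\beta\in[0,1]$, so the maximizers are exactly its zeros. These are the variables at the corner $\langle H(Y),H(Y)\rangle$ if $0<\beta<1$, those with $I(Y;T)=H(Y)$ if $\beta=0$, and those with $I(Y;T)=I(X;T)$ if $\beta=1$.

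## 5 Issue 2: Trivial solutions are nearly optimal at every rate

Following KTV, let $T_\alpha:=B_\alpha S$, where $B_\alpha$ is Bernoulli($\alpha$) and independent of $(X,Y)$. This variable reports $f(X)$ with probability $\alpha$ and reports $0$ otherwise.

**Theorem 2.** *For every $r\ge0$ there is an $\alpha\in[0,1]$ with $I(X;T_\alpha)\le r$ and*

$$I(Y;T_\alpha)\ge\min\{r,H(Y)\}-\phi\ge F(r)-\phi .$$

*Proof.* If $r\ge H(S)$, take $\alpha=1$. Then $I(X;S)=H(S)\le r$, and $I(Y;S)\ge H(Y)-\phi$ by (4).

Otherwise, choose $\alpha$ with $I(X;T_\alpha)=r$. This is possible because $I(X;T_\alpha)=H(T_\alpha)-h(\alpha)\Pr(S\ne0)$ runs continuously from $0$ to $H(S)$. Since $T_\alpha$ is computed from $S$ and an independent coin, the DPI conditional on $Y$, together with (3) and (4), gives

$$r-I(Y;T_\alpha)=I(X;T_\alpha|Y)\le I(X;S|Y)\le\phi. \qquad ∎$$

With (2), this gives the second caveat. The shape of the IB curve follows as a consequence:

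$$\min\{r,H(Y)\}-\phi\le F(r)\le\min\{r,H(Y)\}.$$

In particular, when $\epsilon=0$ the curve is $\min\{r,H(Y)\}$, and some $T_\alpha$ is optimal for each $r$.

## 6 Issue 3: Layers of an accurate classifier predict almost equally well

Consider a classifier with layers $T^{(1)},\dots,T^{(k)}$ and output $\tilde Y\in\mathcal Y$, so that $Y-X-T^{(1)}-\dots-T^{(k)}-\tilde Y$ is a Markov chain.

**Theorem 3.** *Suppose that $\tilde Y=f(X)$, or more generally that $\Pr(\tilde Y\ne Y)\le\epsilon/2$. Then every layer satisfies*

$$H(Y)-\phi\le I(Y;T^{(i)})\le H(Y).$$

*Proof.* The DPI gives $H(Y|T^{(i)})\le H(Y|\tilde Y)$. The proof of (1), with $\tilde Y$ in place of $S$, bounds this by $\phi$. ∎

Any two layers therefore differ in prediction by at most $\phi\le\epsilon\log(m/\epsilon)$, and not at all when $\epsilon=0$. This completes the proof of the three caveats.

## 7 Two examples: sharpness of the constants

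**Issue 1.** Let $X$ and $B$ be independent Bernoulli variables with parameters $a$ and $s\in(0,1)$, and let $Y=BX$. Write $\mu=\min\{s,1-s\}$. The better of $f(x)=0$ and $f(x)=x$ has error probability $\mu a$, so we take $\epsilon=2\mu a$. As $a\to0$,

$$\phi=h(\mu a)\sim\mu h(a),\qquad H(Y)=h(sa)\sim s\,h(a).$$

Any bottleneck variable can be generated from $X$ independently of $B$. Then $I(Y;T)\le I(Y,B;T)=sI(X;T)$, so $\mathcal L^\beta(T)\le(s-\beta)I(X;T)$.

If $s<\beta$, every maximizer has $I(X;T)=I(Y;T)=0$. Both differences in Theorem 1 then equal $-H(Y)\sim-(s/\mu)\phi$.

If $s>\beta$, every maximizer satisfies

$$(s-\beta)I(X;T)\ge\mathcal L^\beta(X)=h(sa)-a\,h(s)-\beta h(a)\sim(s-\beta)h(a).$$

Since $I(X;T)\le h(a)$, it follows that $I(X;T)-H(Y)\sim\frac{1-s}{\mu}\phi$.

As $s\to\beta$, the coefficients $s/\mu$ and $(1-s)/\mu$ tend to $c/(1-\beta)$ and $c/\beta$, where $c=\max\{\beta,1-\beta\}\ge\frac12$. So for each $\beta$, no coefficient of $\phi$ in Theorem 1 can be improved by more than a factor of two.

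**Issues 2 and 3.** Let $X=Y$ equal $0$ with probability $1-\epsilon/2$ and be uniform on the other labels otherwise. Take $f\equiv0$. Then $H(Y)=\phi$, so $F(r)=\phi$ for $r\ge\phi$, while every $T_\alpha$ is constant. Likewise, a network with first layer $X$ and a constant last layer loses exactly $\phi$. The error term in Theorems 2 and 3 is therefore attained for every $m$ and $\epsilon$.

## 8 Conclusion

All three caveats come from the fact that $f(X)$ nearly closes both gaps in (3). A maximizer of the Lagrangian inherits a bound on their weighted average. A variable computed from $f(X)$ inherits the bound on $I(X;T|Y)$, and a variable from which $f(X)$ is computed inherits the bound on $H(Y|T)$.

## References

- M. A. Alhejji and G. Smith. A tight uniform continuity bound for equivocation. arXiv:1909.00787, 2019.
- J. Armstrong. Source-side sufficiency for the information bottleneck: exact reduction and finite-block equivalence. arXiv:2604.26744, 2026.
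- T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- I. Fischer. The conditional entropy bottleneck. arXiv:2002.05379, 2020.
- A. Kolchinsky, B. D. Tracey and S. Van Kuyk. Caveats for information bottleneck in deterministic scenarios. *ICLR*, 2019. arXiv:1808.07593.
- B. Rodríguez-Gálvez, R. Thobaben and M. Skoglund. The convex information bottleneck Lagrangian. arXiv:1911.11000, 2019.
- I. Sason. Entropy bounds for discrete random variables via maximal coupling. *IEEE Transactions on Information Theory*, 2013. arXiv:1209.5259.
- N. Tishby, F. C. Pereira and W. Bialek. The information bottleneck method. *Allerton Conference*, 1999.
- Z. Zhang. Estimating mutual information via Kolmogorov distance. *IEEE Transactions on Information Theory*, 2007.

## Appendix A: Perturbations of an arbitrary distribution

KTV's Theorems 1–3 do not require either law to be deterministic. For completeness, we derive them by applying the coupling method of Zhang (2007) and Sason (2013) conditionally on $X$. For finite alphabets, the first bound below is a special case of Alhejji and Smith (2019).

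**Theorem 4.** *Let $p$ and $p'$ be any two laws of $(X,Y)$ with the same $X$-marginal and $|p-p'|_1\le\epsilon\le\frac12$. Let $F$ and $F'$ be their IB curves. Then, for every $r\ge0$, each of*

$$|H_p(Y|X)-H_{p'}(Y|X)|,\qquad |I_p(X;Y)-I_{p'}(X;Y)|,\qquad |F(r)-F'(r)|$$

*is at most $\phi$.*

*Proof.* Given $X=x$, set $Y=Y'=y$ with probability $c_x(y):=\min\{p(y|x),p'(y|x)\}$. With the remaining probability, draw $Y$ and $Y'$ independently from the normalizations of $p(\cdot|x)-c_x$ and $p'(\cdot|x)-c_x$. Then $(X,Y)\sim p$, $(X,Y')\sim p'$ and $\Pr(Y\ne Y')=\frac12|p-p'|_1$. As in (1), both $H(Y|Y')$ and $H(Y'|Y)$ are at most $\phi$.

Generate $T$ from $X$ by any channel. The chain rule gives

$$H(Y|T)\le H(Y'|T)+H(Y|Y'),\qquad I(Y;T)\le I(Y';T)+H(Y|Y'),$$

and the same holds with $Y$ and $Y'$ exchanged. Taking $T=X$ proves the first two bounds. The channels with $I(X;T)\le r$ are the same under both laws, so taking the supremum over them proves the third. ∎

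By (2), $\phi$ is at most KTV's constant $\epsilon\log(m^3/\epsilon)$ for the first quantity, and at most their constant $2\epsilon\log(m^2/\epsilon)$ for the other two.
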